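\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algcompatible}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Faster than Sorting: Optimal Algorithms for the All Pairs Squared Hinge Loss and its Gradient at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary classifiers are often trained for a large Area Under the ROC Curve (AUC) by minimizing a convex loss summed over all positive-negative pairs.
For the squared hinge loss, previous algorithms sort the $n$ predictions and obtain the loss and gradient in $O(n\log n)$ time.
We determine the complexity of this computation for every relative error $\varepsilon\in[0,1/2]$ and every size $\nu$ of the minority class.
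With arithmetic operations and comparisons it is $\Theta(n\log(2+\min\{\nu,1/\varepsilon\}))$, both for the loss and for the gradient in any $\ell_q$ norm.
In particular, any fixed relative accuracy is attainable in deterministic linear time.
If each gradient entry must have relative error $\varepsilon$, then the tight bound has $\varepsilon^{-1}\log(2+\nu)$ in place of $1/\varepsilon$.
The lower bounds hold for algebraic computation trees.
The linear time result extends to every convex non-increasing loss, including the linear hinge and logistic losses.
For the squared hinge loss, a floor instruction on $[0,n]$ allows relative error $n^{-c}$ in linear time, for any constant $c$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When one class is much rarer than the other, a binary classifier is usually judged by how well it ranks the examples.
The standard measure is the Area Under the Receiver Operating Characteristic Curve (AUC), which is the fraction of positive-negative pairs that are ranked correctly \citep{bamber}.
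This fraction has no useful gradient, so learning algorithms replace the indicator of each pair by a convex loss.
The resulting objective can have order $n^2$ terms for $n$ examples, and it must be differentiated at every step of training.

\citet{rust} proved that for the squared hinge loss the objective can be computed in $O(n\log n)$ time.
Their algorithm sorts the predictions and then updates the three coefficients of a quadratic function in one pass.
The sort is the only step that is not linear, and it is what separates this objective from an ordinary sum over examples.
This paper determines how much of the sorting cost is necessary.
Gradient descent rarely needs exact values, but the pairwise loss may shrink by many orders of magnitude during training.
We therefore measure accuracy by relative error, and treat exact computation as the case of error zero.

\subsection{Contributions and organization}

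Let $\nu$ be the size of the smaller class. Throughout the paper we write
\[
\lg x=\log_2(2+x),\qquad 1/0=\infty .
\]
Our main result is that, with arithmetic operations and comparisons, the time needed to compute the all pairs squared hinge loss with relative error $\varepsilon\in[0,1/2]$ is
\begin{align}
&\Theta\big(n\lg\min\{\nu,\,1/\varepsilon\}\big)
&&\text{for the value, and for the gradient in any $\ell_q$ norm,}\label{eq:main-norm}\\
&\Theta\big(n\lg\min\{\nu,\,(\lg\nu)/\varepsilon\}\big)
&&\text{for the gradient, entry by entry.}\label{eq:main-entry}
\end{align}
The constants are absolute, and nothing is assumed about the range or distribution of the predictions.
For balanced classes and fixed $\varepsilon>0$, these bounds are $\Theta(n)$ and $\Theta(n\log\log n)$.

Section~\ref{sec:model} defines the problem and the model of computation.
Section~\ref{sec:algorithms} gives an algorithm for every convex non-increasing loss (Theorem~\ref{thm:convex}), the upper bounds above (Theorem~\ref{thm:upper}), and a linear time variant with error $n^{-c}$ that uses a floor instruction (Theorem~\ref{thm:floor}).
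Section~\ref{sec:lower} proves the matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:lower-entry}).
Section~\ref{sec:discussion} discusses the scope of the results.

\subsection{Related work}

\paragraph{Exact methods based on sorting.}
\citet{joachims05,joachims06} used sorting to evaluate the all pairs linear hinge loss, and \citet{airola} extended this to real-valued labels.
Log-linear methods for the squared hinge loss appear in work on ranking support vector machines \citep{chapelle,lee}, and in the functional form of \citet{rust}, which we use as a subroutine.
\citet{mohapatra} showed that for structured losses based on average precision and discounted cumulative gain it suffices to sort the smaller class, and they proved a matching lower bound for comparison-based algorithms.
The case $\varepsilon=0$ of our upper bound is the same observation, and we do not claim it as new.
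Exact methods also inherit faster sorting on stronger machines.
For example, \citet{han} sorts real numbers in $O(n\sqrt{\log n})$ time using unit-cost floor and unit-cost operations on integers of unbounded length.

\paragraph{Approximate methods.}
\citet{calders} approximate the pair indicator by a polynomial.
\citet{raykar} approximate a pairwise logistic gradient in linear time by fast summation of error functions.
These methods control an additive error per pair, which gives no relative guarantee when the loss is small.
Another approach is to sample pairs \citep{clemencon,davy}, which gives probabilistic guarantees.

\paragraph{Techniques that we build on.}
Grouping ranks into blocks of geometrically growing size goes back to the histograms of \citet{birge} for monotone densities.
\citet{tatti} used such groups, on top of a sorted search tree, to estimate the AUC in a sliding window with relative error.
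\citet{bose} gave data structures that approximate a convex function with bounded slopes in $O(\log(1/\varepsilon)+\log\log n)$ time per query, and our upper bound in (\ref{eq:main-entry}) is in the same spirit.
Our lower bounds use the theorem of \citet{benor}.
We combine it with a way of counting grid cubes that is familiar from Vitushkin's entropy bounds for semialgebraic sets \citep[see][]{yomdin}.
Lower bounds for the approximate computation of piecewise polynomial functions were studied earlier by \citet{cucker}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Loss & Error & Time\\
\hline
\citet{joachims05} & Linear hinge & None & $O(n\log n)$\\
\hline
\citet{chapelle} & Squared hinge & None & $O(n\log n)$\\
\hline
\citet{rust} & Squared hinge & None & $O(n\log n)$\\
\hline
\citet{raykar} & Approximate logistic & Fixed, additive & $O(n)$\\
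\hline
Theorem~\ref{thm:convex} & Convex non-increasing & Relative $\varepsilon$ & $O(n\lg(1/\varepsilon)+\varepsilon^{-2}\lg^3n)$\\
\hline
Theorems~\ref{thm:upper}, \ref{thm:lower} & Squared hinge & Relative $\varepsilon$ & $\Theta(n\lg\min\{\nu,1/\varepsilon\})$\\
\hline
Theorems~\ref{thm:upper}, \ref{thm:lower-entry} & Squared hinge & Relative $\varepsilon$ per entry & $\Theta(n\lg\min\{\nu,(\lg\nu)/\varepsilon\})$\\
\hline
Theorem~\ref{thm:floor} (with floor) & Squared hinge & Relative $n^{-c}$ & $O(n)$\\
\hline
\end{tabular}}
\caption{Methods for computing all pairs losses and gradients.}
\label{tab:related}
\end{table}

\paragraph{Novelty with respect to previous work.}
Table~\ref{tab:related} compares the loss, error and time of the closest methods.
To our knowledge, ours is the first deterministic linear time algorithm with a relative error guarantee for these losses and their gradients.
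We also know of no earlier superlinear lower bound for the all pairs squared hinge loss that allows arithmetic on the predictions, even for exact computation.
Allowing arithmetic matters, because it is how the all pairs square loss (no hinge) is computed in linear time \citep{rust}.

\section{Models and Definitions}
\label{sec:model}

\subsection{Supervised binary classification}

The input consists of predictions $\hat y_1,\dots,\hat y_n\in\mathbb R$ and labels $y_1,\dots,y_n\in\{-1,1\}$.
The positive and negative examples have index sets $\mathcal I^+,\mathcal I^-$ of sizes $n^+,n^-\geq1$, and $\nu=\min\{n^+,n^-\}$.
The index $j$ always refers to a positive example, $k$ to a negative example, and $i$ to either.

\paragraph{Pairwise loss.}
Let $\ell:\mathbb R\to[0,\infty)$ be convex and non-increasing, and let $m\geq0$ be a margin.
Put $u_j=\hat y_j$, $v_k=\hat y_k+m$ and $\phi(t)=\ell(m-t)$.
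The all pairs loss is
\begin{equation}
L=\sum_{j}\sum_{k}\ell(\hat y_j-\hat y_k)=\sum_j\sum_k\phi(v_k-u_j).
\end{equation}
The squared hinge loss $\ell(z)=(m-z)_+^2$ corresponds to $\phi(t)=(t)_+^2$, where $(t)_+=\max\{t,0\}$.

\paragraph{Gradient.}
Let $\phi'$ be the right derivative of $\phi$.
Both $\phi$ and $\phi'$ are non-negative and non-decreasing.
Define
\begin{equation}
g_k=\sum_j\phi'(v_k-u_j),\qquad g_j=\sum_k\phi'(v_k-u_j).
\end{equation}
The vector with entries $-y_ig_i$ is the gradient of $L$ with respect to the predictions, or a subgradient if $L$ is not differentiable.
The signs are known, so we refer to $g$ as the gradient.

\paragraph{Reflection.}
Taking the values $-v_k$ as positives and the values $-u_j$ as negatives preserves every difference $v_k-u_j$, and hence preserves $L$ and $g$.
We use this reflection to exchange the roles of the classes.

\subsection{Accuracy and computation time}

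Fix $\varepsilon\in[0,1/2]$, and let $\bar g_i$ be the mean of $g$ over the class that contains $i$.
We consider the following guarantees for outputs $\hat L$ and $\hat g$:
\begin{align}
|\hat L-L|&\leq\varepsilon L,\label{eq:value}\\
|\hat g_i-g_i|&\leq\tfrac{\varepsilon}{2}(g_i+\bar g_i)\quad\text{for all }i,\label{eq:mixed}\\
|\hat g_i-g_i|&\leq\varepsilon g_i\quad\text{for all }i,\label{eq:entry}\\
\|\hat g-g\|_q&\leq\varepsilon\|g\|_q .\label{eq:norm}
\end{align}
Jensen's inequality gives $\|\bar g\|_q\leq\|g\|_q$.
Therefore each of (\ref{eq:mixed}) and (\ref{eq:entry}) implies (\ref{eq:norm}) for all $q\in[1,\infty]$ at once.

Time is measured on the real RAM.
The operations $+,-,\times,\div$ and comparisons of real numbers have unit cost, as do the usual operations on indices of $O(\log n)$ bits.
No instruction converts a real number to an integer, except in Section~\ref{sec:floor}.
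For a general loss, an evaluation of $\phi$ or $\phi'$ also has unit cost.
We use the fact that a list can be partitioned around the element of any given rank in deterministic linear time \citep{blum}.
Ties are broken by index.

\subsection{Functional loss}
\label{sec:functional}

Given points $\tilde u_1\leq\dots\leq\tilde u_K$ with positive weights $w_1,\dots,w_K$, define
\begin{equation}
\label{eq:F}
F(x)=\sum_{\alpha=1}^Kw_\alpha\phi(x-\tilde u_\alpha),\qquad
F'(x)=\sum_{\alpha=1}^Kw_\alpha\phi'(x-\tilde u_\alpha).
\end{equation}
For the squared hinge loss we use the representation of \citet{rust}, with weights.
If exactly $p$ of the points are less than $x$, then $F(x)=a_px^2+b_px+c_p$ and $F'(x)=2a_px+b_p$, where
\[
a_p=\sum_{\alpha\leq p}w_\alpha,\qquad
b_p=-2\sum_{\alpha\leq p}w_\alpha\tilde u_\alpha,\qquad
c_p=\sum_{\alpha\leq p}w_\alpha\tilde u_\alpha^2 .
\]
Computing all coefficients takes $O(K)$ time.
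After that, $F$ and $F'$ can be evaluated at one point in $O(\lg K)$ time by binary search, or at $K'$ sorted points in $O(K+K')$ time by merging.

\section{Algorithms}
\label{sec:algorithms}

The algorithm has two steps.
The first replaces each class by a short weighted list, which is enough to estimate the loss.
The second assigns a gradient entry to every example.
A binary search for each example would cost order $n\log\log n$ even at fixed accuracy, so the second step handles the examples in groups.

\subsection{Summarizing one class}

Let $r$ be a power of two, and rank the positive values in increasing order.
We divide the ranks into blocks.
Each of the ranks $1,\dots,r$ is its own block.
For $s=0,1,\dots$, \emph{stage} $s$ consists of the ranks in $(2^sr,2^{s+1}r]$, and it is divided into $r$ consecutive blocks of size $2^s$.
Ranks above $n^+$ are discarded, so the last block may be shorter.
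The \emph{summary} lists, for each non-empty block $\alpha$ in order, its smallest value $\tilde u_\alpha$ and its size $w_\alpha$.

\begin{lemma}
\label{lem:summary}
The summary has length $O(\min\{n^+,r\lg n^+\})$ and can be computed in $O(n^+\lg r)$ time.
For every non-increasing $h:\mathbb R\to[0,\infty)$,
\begin{equation}
\label{eq:summary}
\sum_jh(u_j)\leq\sum_\alpha w_\alpha h(\tilde u_\alpha)\leq(1+1/r)\sum_jh(u_j).
\end{equation}
\end{lemma}

\begin{proof}
There are $O(\lg n^+)$ non-empty stages, which gives the length.
To separate the stages, partition at the ranks $2^sr<n^+$ in decreasing order of $s$, each time continuing with the lower part.
The sizes decrease geometrically, so this takes $O(n^+)$ time.
Sort the lowest $\min\{r,n^+\}$ values.
Within each stage, partition at the middle block boundary and recurse.
This recursion has $O(\lg r)$ levels, each linear in the size of the stage.
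A final scan finds the block minima.

For (\ref{eq:summary}), let $h_p$ be the value of $h$ at the element of rank $p$, let $h_{n^++1}=0$, and let $e(p)$ be the last rank in the block of $p$.
If $p\leq r$ then $e(p)=p$.
If $p$ is in stage $s$ then $e(p)-p<2^s<p/r$.
Hence $p\leq e(p)\leq(1+1/r)p$ for all $p$.
The blocks whose first rank is at most $p$ have total size $e(p)$, so summation by parts gives
\[
\sum_jh(u_j)=\sum_{p=1}^{n^+}(h_p-h_{p+1})\,p,\qquad
\sum_\alpha w_\alpha h(\tilde u_\alpha)=\sum_{p=1}^{n^+}(h_p-h_{p+1})\,e(p).
\]
Every difference $h_p-h_{p+1}$ is non-negative, and the claim follows.
\end{proof}

By reflection the negative values have a summary $(\tilde v_\beta,z_\beta)$, which uses block maxima.
It satisfies the analogue of (\ref{eq:summary}) for every non-negative non-decreasing function.

\subsection{General convex losses}

Let $\varepsilon>0$, let $r$ be the smallest power of two with $r\geq8/\varepsilon$, and let $F$ be the function (\ref{eq:F}) built from the summary of the positive class.
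We estimate the loss, and the mean gradient entry of the negative class, by
\begin{equation}
\label{eq:estimates}
\hat L=\sum_\beta z_\beta F(\tilde v_\beta),\qquad
M=\frac1{n^-}\sum_\beta z_\beta F'(\tilde v_\beta).
\end{equation}
Put $W(x)=F'(x)+M$.
For a group $S\subseteq\mathcal I^-$, let $v_S^{\min}$ and $v_S^{\max}$ be its smallest and largest values.
We call $S$ \emph{flat} if
\begin{equation}
\label{eq:flat}
W(v_S^{\max})\leq(1+1/r)\,W(v_S^{\min}).
\end{equation}
Algorithm~\ref{alg:main} starts from $S=\mathcal I^-$, splits every group that is not flat at its median, and gives all members of a flat group the same gradient entry.
A group of size one is flat, so the process ends.

\begin{algorithm}[ht]
\caption{\label{alg:main}All Pairs Loss and Gradient with Relative Error $\varepsilon$}
\begin{algorithmic}[1]
\STATE Input: values $u_j$ for $j\in\mathcal I^+$, values $v_k$ for $k\in\mathcal I^-$, accuracy $\varepsilon\in(0,1/2]$.
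\STATE $r\gets$ smallest power of two that is at least $8/\varepsilon$.
\STATE Compute both summaries, then $\hat L$ and $M$ by (\ref{eq:estimates}).\label{line:summary}
\STATE Push $\mathcal I^-$ on an empty stack.
\WHILE{the stack is not empty}\label{line:while}
  \STATE Pop a group $S$, and scan it to find $v_S^{\min}$ and $v_S^{\max}$.
  \IF{$S$ satisfies (\ref{eq:flat})}
    \STATE $\hat g_k\gets F'(v_S^{\max})$ for all $k\in S$.
  \ELSE
    \STATE Push the $\lfloor|S|/2\rfloor$ lowest members of $S$ as one group, and the rest as another.\label{line:split}
  \ENDIF
\ENDWHILE
\STATE Repeat lines \ref{line:summary}--\ref{line:split} on the reflected input to obtain $\hat g_j$ for $j\in\mathcal I^+$.
\STATE Output: $\hat L$ and $\hat g$.
\end{algorithmic}
\end{algorithm}

Some examples are split many times, but the next lemma shows that the average example is split only $O(\lg r)$ times.

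\begin{lemma}
\label{lem:split}
The loop on line~\ref{line:while} makes $O(\min\{n,r\lg^2n\})$ evaluations of $F'$, and takes $O(n\lg r)$ time apart from them.
\end{lemma}

\begin{proof}
The function $F'$ is non-negative and non-decreasing, so the reflected Lemma~\ref{lem:summary} gives $\sum_kF'(v_k)\leq n^-M$.
Therefore
\begin{equation}
\label{eq:W}
W(v_k)\geq M\ \text{ for all }k,\qquad\sum_kW(v_k)\leq2n^-M .
\end{equation}
If $M=0$ then the first group is flat, so assume $M>0$.

A group at depth $d$ of the recursion has size $\lfloor n^-/2^d\rfloor$ or $\lceil n^-/2^d\rceil$.
If it is split, then it has at least two members.
In that case $2^d<n^-$, and its size is between $n^-/2^{d+1}$ and $2n^-/2^d$.

Suppose that $t_d\geq1$ groups are split at depth $d$.
They occupy disjoint intervals of ranks, and across each of them the non-decreasing function $W$ grows by a factor of more than $1+1/r$.
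So $W\geq(1+1/r)^{t_d-1}M$ on all members of the highest one.
By (\ref{eq:W}),
\[
\frac{n^-}{2^{d+1}}(1+1/r)^{t_d-1}M\leq2n^-M .
\]
Since $(1+1/r)^r\geq2$, this gives $t_d\leq1+r(d+2)\leq r(d+3)$.

Summing over $d<\log_2n^-$ shows that there are $O(r\lg^2n)$ splits.
There are also fewer than $n^-$ splits, because the final groups are disjoint and non-empty.
Each split creates two groups and each group needs two evaluations, which proves the first claim.

The remaining work is linear in $n^-$ plus the total size of the split groups.
That total is at most
\[
n^-\sum_{d\geq0}\min\{1,\ 2r(d+3)2^{-d}\}.
\]
The terms with $d\leq2\log_2r$ add up to $O(\lg r)$.
For larger $d$ we have $r\leq2^{d/2}$, so the other terms add up to $O(1)$.
\end{proof}

\begin{theorem}
\label{thm:convex}
For every convex non-increasing loss $\ell\geq0$ and every $\varepsilon\in(0,1/2]$, Algorithm~\ref{alg:main} satisfies (\ref{eq:value}) and (\ref{eq:mixed}), and runs in $O(n\lg(1/\varepsilon)+\varepsilon^{-2}\lg^3n)$ time.
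This is $O(n\lg(1/\varepsilon))$ whenever $\varepsilon\geq n^{-1/2}\lg n$.
The constants do not depend on $\ell$.
\end{theorem}

\begin{proof}
Let $\eta=1/r\leq\varepsilon/8$.
Lemma~\ref{lem:summary} with $h(u)=\phi(v_k-u)$ and with $h(u)=\phi'(v_k-u)$ gives
\begin{align}
\sum_j\phi(v_k-u_j)&\leq F(v_k)\leq(1+\eta)\sum_j\phi(v_k-u_j),\\
g_k&\leq F'(v_k)\leq(1+\eta)g_k .\label{eq:pointwise}
\end{align}
Applying the reflected lemma to $F$ and to $F'$ then gives
\[
L\leq\hat L\leq(1+\eta)^2L,\qquad M\leq(1+\eta)^2\bar g_k\leq4\bar g_k .
\]
Since $(1+\eta)^2\leq1+3\eta$, this proves (\ref{eq:value}).

If $k$ belongs to the flat group $S$, then $W(v_k)\leq W(v_S^{\max})\leq(1+\eta)W(v_k)$.
Subtracting $M$ and using (\ref{eq:pointwise}), we obtain
\[
g_k\leq\hat g_k\leq(1+\eta)F'(v_k)+\eta M\leq g_k+3\eta g_k+4\eta\bar g_k .
\]
This is (\ref{eq:mixed}) for the negative class, and the positive class follows by reflection.

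The summaries take $O(n\lg r)$ time.
An evaluation of $F$ or $F'$ by direct summation takes $O(r\lg n)$ time.
By Lemmas~\ref{lem:summary} and~\ref{lem:split} there are $O(r\lg^2n)$ evaluations, so the total time is $O(n\lg r+r^2\lg^3n)$.
Finally, $x^2/\lg x$ is increasing, and it is $O(n/\lg^3n)$ at $x=\sqrt n/\lg n$.
Hence $\varepsilon^{-2}\lg^3n=O(n\lg(1/\varepsilon))$ in the stated range.
\end{proof}

\subsection{Squared hinge loss}

For the squared hinge loss, the functional representation removes the term that is polynomial in $1/\varepsilon$.

\begin{theorem}
\label{thm:upper}
Let $\ell$ be the squared hinge loss and let $\varepsilon\in[0,1/2]$.
There are deterministic algorithms that compute $\hat L$ and $\hat g$
\begin{itemize}
\item[(a)] satisfying (\ref{eq:value}) and (\ref{eq:mixed}), in $O(n\lg\min\{\nu,1/\varepsilon\})$ time;
\item[(b)] satisfying (\ref{eq:value}) and (\ref{eq:entry}), in $O(n\lg\min\{\nu,(\lg\nu)/\varepsilon\})$ time.
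\end{itemize}
\end{theorem}

\begin{proof}
By reflection we may assume $\nu=n^+\leq n^-$.

\emph{Exact computation.}
Sort the positive values and give them unit weights in (\ref{eq:F}).
A binary search for each $v_k$ yields $F(v_k)$ and $g_k=F'(v_k)$, and $L=\sum_kF(v_k)$.
During these searches, record for each $p\in\{0,\dots,\nu\}$ the number and the sum of the $v_k$ that exceed exactly $p$ positive values.
Suffix sums of these records give every $g_j=2\sum_{k:v_k>u_j}(v_k-u_j)$.
The time is $O(n\lg\nu)$.
We use this method whenever the minimum in (a) or (b) equals $\nu$, so from now on $\varepsilon>0$.

\emph{Part (a).}
Run Algorithm~\ref{alg:main} with the representation of Section~\ref{sec:functional}.
Both summaries are sorted and have length at most $n$, so (\ref{eq:estimates}) takes $O(n)$ time by merging.
By Lemma~\ref{lem:split}, the evaluations in the loop take time
\[
O\big(\min\{n,r\lg^2n\}\cdot\lg(r\lg n)\big).
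\]
If $r\geq\lg n$, this is $O(n\lg r)$.
If $r<\lg n$, it is $O(\lg^4n)=O(n)$.
The total time is therefore $O(n\lg(1/\varepsilon))$, and Theorem~\ref{thm:convex} gives the accuracy.

\emph{Part (b).}
Compute the summaries and $\hat L$ as in part (a).
Set $\hat g_k=F'(v_k)$, using one binary search for each $k$, and treat the positive class by reflection.
Then (\ref{eq:entry}) follows from (\ref{eq:pointwise}).
The time is
\[
O\big(n\lg r+n^-\lg\lg n^++n^+\lg\lg n^-\big).
\]
The function $\lg\lg x$ is concave and positive on $[0,\infty)$, so $(\lg\lg x)/x$ is decreasing.
Thus $n^+\lg\lg n^-\leq n^-\lg\lg n^+$, and the time is $O(n\lg(1/\varepsilon)+n\lg\lg\nu)=O(n\lg((\lg\nu)/\varepsilon))$.
\end{proof}

\subsection{Squared hinge loss with a floor instruction}
\label{sec:floor}

If the machine can compute a bucket index, then a short rounding argument gives much higher accuracy in linear time.
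The reason is that the worst ranked pair fixes the scale of both the loss and the gradient.

\begin{theorem}
\label{thm:floor}
Suppose that $\lfloor x\rfloor$ has unit cost for $x\in[0,n]$.
For every fixed integer $c\geq1$, the squared hinge loss and its gradient can be computed deterministically in $O(n)$ time, with guarantees (\ref{eq:value}) and (\ref{eq:mixed}) for $\varepsilon=n^{-c}$.
\end{theorem}

\begin{proof}
Let $a=\min_ju_j$, $b=\max_kv_k$ and $D=b-a$.
If $D\leq0$ then $L=0$ and $g=0$.
Otherwise the extreme pair shows that $L\geq D^2$ and $\bar g_i\geq2D/n$ for all $i$.
Replace $u_j$ by $\min\{u_j,b\}$ and $v_k$ by $\max\{v_k,a\}$.
This changes no term $(v_k-u_j)_+$, and it puts all values in $[a,b]$.

Let $s=c+3$ and $\delta=Dn^{-s}$.
Round each value $x$ down to the grid $a+\delta\mathbb Z$, by extracting $s$ digits of $(x-a)/D$ in base $n$.
Each digit needs one floor and lies in $\{0,\dots,n\}$.
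Radix sort orders each class in $O(sn)$ time.
Merging as in Section~\ref{sec:functional}, once directly and once after reflection, gives the exact loss and gradient of the rounded input in $O(n)$ time.

Rounding changes each $(v_k-u_j)_+$ by at most $\delta$ and keeps it in $[0,D]$.
So $L$ changes by at most $2D\delta n^+n^-\leq n^{2-s}L$, and $g_i$ changes by at most $2n\delta\leq n^{2-s}\bar g_i$.
Since $n^{2-s}\leq\varepsilon/2$, both guarantees hold.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section $\ell$ is the squared hinge loss, and there is no floor instruction.
The bounds apply to deterministic algorithms.
They also apply to \emph{zero-error} randomized algorithms, whose output always meets the guarantee and whose cost is the expected time on the worst input.
By reflection we assume $n^+=\nu$, and we write $N=n^-\geq n/2$.

\subsection{Reduction to a decision problem}
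\label{sec:reduction}

An algebraic computation tree performs one arithmetic operation or one sign test at each internal node, and accepts or rejects at each leaf.
We use the following theorem of \citet{benor}.
\begin{quote}
There is an absolute constant $\gamma$ such that the subset of $\mathbb R^d$ accepted by an algebraic computation tree of height $H$ has at most $2^{\gamma(H+d)}$ connected components.
\end{quote}

Consider an algorithm of cost $T$.
We first note that $T=\Omega(N)$.
A gradient algorithm must write $n$ numbers.
A loss algorithm must output zero when all $u_j=0$ and all $v_k=-1$.
It must then read every $v_k$, because changing one of them to $1$ makes the loss positive.

Both proofs below fix the positive values, regard $v\in\mathbb R^N$ as the input, and apply a test with $O(N)$ operations to the output.
There will be a finite set of \emph{witnesses}, on which every valid output passes the test, and a set of \emph{forbidden} inputs, on which every valid output fails.
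By Markov's inequality and averaging, some fixed sequence of random bits makes the algorithm stop within $2T$ steps on at least half of the witnesses.
We fix these bits and reject any run longer than $2T$ steps.
The indices used by the program depend on $v$ only through the outcomes of comparisons, so the program and the test unroll into an algebraic computation tree.
This tree has height $O(T+N)=O(T)$.
The set $A$ that it accepts contains at least half of the witnesses and no forbidden input.

\subsection{The bound for the loss and for gradient norms is optimal}

A relative error in the loss can hide changes in many coordinates of $v$.
As a result $A$ may be connected, and Ben-Or's theorem cannot be applied to it directly.
We apply the theorem to slices of $A$.

\begin{lemma}
\label{lem:grid}
Let $K\geq1$ be an integer, and let $A\subseteq[0,K]^N$ be accepted by an algebraic computation tree of height $H$.
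Suppose that $A$ meets at least half of the $K^N$ closed unit cubes of the integer grid, and that every point of $A$ has fewer than $N/2$ integer coordinates.
Then $H+N=\Omega(N\lg K)$.
\end{lemma}

\begin{proof}
For each cube that meets $A$, choose a closed face $Q$ of smallest dimension among its faces that meet $A$.
The cube itself counts as a face.
The affine hull $E$ of $Q$ is obtained by fixing some coordinates to values in $\{0,\dots,K\}$.
Fewer than $N/2$ coordinates are fixed, because $Q$ meets $A$.
So there are at most $2^N(K+1)^{N/2}$ possible sets $E$.

By minimality, $A$ misses the relative boundary of $Q$.
The non-empty set $A\cap Q$ is therefore both closed and open in $A\cap E$.
Hence the relative interior of $Q$ contains a whole connected component of $A\cap E$.
Different faces with the same affine hull have disjoint relative interiors, so they contain different components.

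Substituting the fixed coordinates gives a tree of height at most $H+N$ for $A\cap E$.
By Ben-Or's theorem, each $E$ is the affine hull of at most $2^{\gamma(H+2N)}$ chosen faces.
Each face belongs to at most $2^N$ cubes, so
\[
K^N/2\leq2^N\cdot2^N(K+1)^{N/2}\cdot2^{\gamma(H+2N)}.
\]
Using $K+1\leq2K$ and taking logarithms gives $\frac N2\log_2K\leq\gamma(H+2N)+\frac52N+1$.
\end{proof}

We now choose positive values for which the loss reveals the fractional parts of the negative values.

\begin{theorem}
\label{thm:lower}
Let $n^+,n^-\geq1$, $\varepsilon\in[0,1/2]$ and $q\in[1,\infty]$.
Every deterministic or zero-error algorithm that outputs $\hat L$ satisfying (\ref{eq:value}) has cost $\Omega(n\lg\min\{\nu,1/\varepsilon\})$.
The same holds for every such algorithm that outputs $\hat g$ satisfying (\ref{eq:norm}).
\end{theorem}

\begin{proof}
If $\varepsilon>10^{-3}$, the claim is $T=\Omega(n)$, which was shown above.
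Otherwise let $K$ be the largest integer with $K\leq\nu$ and $\varepsilon K^3\leq10^{-3}$.
Then $\lg K=\Omega(\lg\min\{\nu,1/\varepsilon\})$.
Let $\mu=\lfloor\nu/K\rfloor\geq\nu/(2K)$.
Place $\mu$ positive values at each of $0,1,\dots,K-1$, and the rest at $K$.
The test rejects every $v\notin[0,K]^N$, so we consider only $v\in[0,K]^N$, where the positive values at $K$ contribute nothing.

\emph{A periodic part of the loss.}
Let $P_1(x)=x(x+1)$ and $P_2(x)=x(x+1)(2x+1)$.
They satisfy $P_1(x)-P_1(x-1)=2x$ and $P_2(x)-P_2(x-1)=6x^2$.
For $x\in[0,K]$ with fractional part $\theta$, telescoping gives
\begin{align*}
2\sum_{t=0}^{K-1}(x-t)_+&=P_1(x)+\psi_1(\theta),&\psi_1(\theta)&=\theta(1-\theta),\\
6\sum_{t=0}^{K-1}(x-t)_+^2&=P_2(x)+\psi_2(\theta),&\psi_2(\theta)&=\theta(1-\theta)(2\theta-1).
\end{align*}
Writing $\theta_k$ for the fractional part of $v_k$, we obtain
\begin{align}
\Psi_1:=\sum_k\psi_1(\theta_k)&=\frac1\mu\sum_jg_j-\sum_kP_1(v_k),\label{eq:psi1}\\
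\Psi_2:=\sum_k\psi_2(\theta_k)&=\frac{6L}\mu-\sum_kP_2(v_k).\label{eq:psi2}
\end{align}
Substituting $\hat g$ or $\hat L$ on the right gives an estimate of $\Psi_1$ or $\Psi_2$ in $O(N)$ arithmetic operations.

\emph{Error of the estimates.}
Since $L\leq\mu NK^3$, guarantee (\ref{eq:value}) makes the error in (\ref{eq:psi2}) at most $6\varepsilon K^3N<0.01N$.
For the gradient, we have $g_j\leq2NK$ and $g_k\leq2\nu K$.
As $\nu\leq N$, this gives
\[
\|g\|_q\leq2NK\nu^{1/q}+2\nu KN^{1/q}\leq4KN\nu^{1/q}.
\]
By (\ref{eq:norm}) and H\"older's inequality, the error in (\ref{eq:psi1}) is at most
\[
\frac{\nu^{1-1/q}\,\varepsilon\|g\|_q}{\mu}\leq\frac{4\varepsilon KN\nu}{\mu}\leq8\varepsilon K^2N<0.01N .
\]

\emph{The test.}
The witnesses are the $K^N$ inputs with every $\theta_k=3/4$, one in each unit cube.
They have $\Psi_1=3N/16$ and $\Psi_2=3N/32$.
The forbidden inputs are those with at least $N/2$ integer coordinates.
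We have $\psi_1(0)=\psi_2(0)=0$, and on $[0,1]$ we have $\psi_1\leq1/4$ and $\psi_2\leq1/(6\sqrt3)<1/10$.
So forbidden inputs have $\Psi_1\leq N/8$ and $\Psi_2\leq N/20$.

For a gradient algorithm, accept if the estimate of $\Psi_1$ exceeds $0.15N$.
For a loss algorithm, accept if the estimate of $\Psi_2$ exceeds $0.07N$.
In both cases witnesses pass and forbidden inputs fail.
The set $A$ from Section~\ref{sec:reduction} then satisfies Lemma~\ref{lem:grid} with $H+N=O(T)$, so $T=\Omega(N\lg K)$.
\end{proof}

\subsection{Relative error in every entry costs a log-log factor}

\begin{theorem}
\label{thm:lower-entry}
Let $n^+,n^-\geq1$ and $\varepsilon\in[0,1/2]$.
Every deterministic or zero-error algorithm that outputs $\hat g$ satisfying (\ref{eq:entry}) has cost $\Omega(n\lg\min\{\nu,(\lg\nu)/\varepsilon\})$.
\end{theorem}

\begin{proof}
Guarantee (\ref{eq:entry}) implies (\ref{eq:norm}), and
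\[
\lg\min\{\nu,(\lg\nu)/\varepsilon\}\leq\lg\min\{\nu,1/\varepsilon\}+\lg\lg\nu .
\]
By Theorem~\ref{thm:lower} it is enough to prove $T=\Omega(N\lg\lg\nu)$, and we may assume $\nu\geq16$.
Let $K=\lfloor\log_{16}\nu\rfloor$.
For $t=0,\dots,K-1$, place $16^t$ positive values at the point $16^t$.
This uses fewer than $\nu$ values, and we place the rest at $16^K$.
For $0\leq t<K$, using $\varepsilon\leq1/2$, we have
\begin{align*}
v_k=2\cdot16^t&\ \Longrightarrow\ g_k\geq2\cdot16^{2t}=v_k^2/2\ \Longrightarrow\ \hat g_k\geq v_k^2/4,\\
v_k=16^t&\ \Longrightarrow\ g_k\leq2v_k\sum_{s=0}^{t-1}16^s\leq2v_k^2/15\ \Longrightarrow\ \hat g_k\leq v_k^2/5 .
\end{align*}
The test accepts if $\hat g_k\geq v_k^2/4$ for all $k$.
The witnesses are the $K^N$ inputs whose coordinates are all of the first kind.
The forbidden inputs are those with at least one coordinate of the second kind.

Two different witnesses differ in some coordinate, and a value of the second kind lies between their values in that coordinate.
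So every connected set that contains both also contains a forbidden input.
The set $A$ from Section~\ref{sec:reduction} therefore has at least $K^N/2$ components.
Ben-Or's theorem, together with $T=\Omega(N)$, gives $T=\Omega(N\lg K)=\Omega(N\lg\lg\nu)$.
\end{proof}

\section{Discussion and conclusions}
\label{sec:discussion}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:lower-entry} establish the tight bounds (\ref{eq:main-norm}) and (\ref{eq:main-entry}).
On the real RAM, the $O(n\log n)$ time of \citet{rust} is optimal precisely when both $\nu$ and $1/\varepsilon$ are at least a fixed positive power of $n$.
Whenever one of them is $n^{o(1)}$, our algorithms are asymptotically faster.
At any fixed relative accuracy, Theorem~\ref{thm:convex} shows that every convex non-increasing pairwise loss has the same linear cost as a loss summed over examples.
This includes the linear hinge loss, which Rust and Hocking listed as future work for their representation.

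The gradient guarantees are stated with respect to the predictions, and they pass through backpropagation as follows.
Suppose that the gradient of each prediction with respect to the model parameters has norm at most $R$.
Then the parameter gradient has error at most $R\varepsilon\|g\|_1$.
For the squared hinge loss, the Cauchy--Schwarz inequality gives $\|g\|_1\leq4\sqrt{n^+n^-L}$.
So the parameter gradient of the mean loss $\bar L=L/(n^+n^-)$ has error at most $4R\varepsilon\sqrt{\bar L}$, which shrinks as the loss does.
This is not a relative bound, because the contributions of different examples can cancel.

Our results count operations in exact arithmetic, and we have not measured running times.
The lower bounds do not apply to machines with a floor instruction, as Theorem~\ref{thm:floor} shows.
They also do not cover randomized algorithms that may fail with small probability.
Two questions remain open: whether such algorithms can compute the gradient faster than (\ref{eq:main-norm}), and whether a floor instruction on $[0,n]$ allows exact computation in linear time for arbitrary real predictions.

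\end{document}
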